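\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}\,}{{\mbox{\,$\blacksquare$}\par\medskip}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\allowdisplaybreaks

\begin{document}

\title{\LARGE \bf Worst-Case Transient Version Age Under\\ Identically Distributed Multi-Hop Renewal Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far the expected version age of a user in a cache-enabled network can rise above its long-term value. The links carry updates according to independent ordinary renewal processes that start together and share one inter-update distribution with finite second moment. We measure the overshoot in units of the long-term age of one hop, and set aside an additive constant due to the source. For a user at depth $n$ in a tree, we show that the overshoot is $O(\sqrt{\rho n}+\log(n+1))$ at all times, where $\rho$ is the ratio of the variance to the second moment of the inter-update times. For an arbitrary directed network, we show that it is $O(n^{2/3})$, where $n$ is the mean hop count of the steady-state route to the user. The constants are absolute, although a single link may take arbitrarily long to reach its steady state. Both orders are attained, by distributions that depend on $n$. Thus, near-constant update intervals with a common distribution cost a tree only logarithmically many extra hops. If the distributions differ even slightly between links, the overshoot can be linear in $n$.
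\end{abstract}

\section{Introduction}

A source holds a file that keeps changing, and a user follows it through a network of caches. Each link copies the file at the epochs of its own renewal process, and each cache keeps the newest version it has seen. The version age $X(t)$ is the number of versions by which the user lags the source at time $t$. Kaswan and Ulukus \cite{KU} studied this system on trees, with all renewal processes starting at time $0$. For a user $n$ hops from the source, and non-arithmetic inter-update times with finite second moments, they proved that
\begin{align}\label{eq:KU}
\lim_{t\to\infty}\E[X(t)]=\frac{1}{\mu_0}\sum_{i=1}^{n}\frac{\E[(Y^{(i)})^2]}{2\E[Y^{(i)}]},
\end{align}
where $Y^{(i)}$ is the inter-update time of link $i$ and $\mu_0$ is the mean time between versions. They concluded that nodes should update at nearly constant intervals.

This advice leads to the regime in which the limit in (\ref{eq:KU}) is hardest to justify. A link with unit period and small variance $v$ accumulates jitter of variance $kv$ in $k$ periods, so it remembers its starting phase for about $1/v$ periods. Until then, all links update in nearly synchronized rounds, and a packet that just misses a link waits for a whole period. It is therefore natural to ask how large $\E[X(t)]$ can be \emph{before} the limit sets in.

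The works on renewal links in \cite{KU,KUaoi,KUjournal,Yates} concern limiting or stationary age, and \cite{SU} finds the order of growth of the age in rings. The closest finite-time result is that of Maranzatto and Michelen \cite{MM} for Poisson links. They show that the age at time $t$ is distributed as the minimum of $t$ and a first passage time, so with Poisson links there is no overshoot. Standard renewal estimates do not settle the general case. The convergence rates in \cite{BCF} depend on how spread out the distribution is, and the uniform renewal theorems in \cite{Tsirelson} exclude non-arithmetic families that approach an arithmetic distribution. Lorden's inequality \cite{Lorden} needs only a second moment, but it bounds the mean wait at a link by \emph{twice} its steady-state value.

For a single hop, this factor of two is real. With nearly constant unit intervals, the user's copy is almost one time unit old just before an update, while the long-term mean is $1/2$. The factor can also persist over many hops. Let $Y^{(i)}$ be uniform on $1+\epsilon(n-i)+[0,\epsilon/2]$, where link $n$ enters the user. In every round, each link then updates just before the link that feeds it. As $\epsilon\to0$, the user's copy at time $n+1/2$ is $n-1/2$ time units old, while the sum in (\ref{eq:KU}) tends to $n/2$.

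In this paper, we show that these losses do not add up when the links have the same distribution. Our method is to measure time by the renewal function. On this time scale, the wait at a link is governed by the equilibrium distribution of a deformed inter-update time. We prove that the deformation at time $t$ is of order $t^{-1/2}$, with a constant that depends only on the first two moments. The links do not need to forget their phases for this to hold.

We show that the worst-case overshoot, counted in hops, is of order $\sqrt{\rho n}+\log(n+1)$ in trees, where $\rho=\Var[Y]/\E[Y^2]$ (Theorems~\ref{thm:tree} and~\ref{thm:treelow}). In arbitrary networks it is of order $n^{2/3}$, where $n$ is the mean hop count of the steady-state route (Theorems~\ref{thm:gen} and~\ref{thm:genlow}). For atomless distributions with a finite third moment, we also determine the expected age in a tree at all times, up to $O(\sqrt n)$ (Theorem~\ref{thm:two}). The relative overshoot therefore vanishes in deep trees, uniformly over the common distribution. With many parallel routes, it can stay bounded away from zero even as the age tends to infinity.

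\section{Model and Notations}\label{sec:model}

The network is a finite directed graph with a source and a user that can be reached from it. We delete all nodes that cannot reach the user. The source and the links carry independent ordinary renewal processes, and all nodes hold the same version at time $0$. Transmissions are instantaneous, and as in \cite{KU}, a packet received at time $s$ may be forwarded at time $s$. The source has counting process $N_0(t)$, and its inter-update time $Y^{(0)}$ has mean $\mu_0$ and $\kappa_0=\E[(Y^{(0)})^2]/\mu_0^2<\infty$.

All links have the same inter-update distribution $F$ on $(0,\infty)$, with typical random variable $Y$. We choose the time unit so that $\E[Y]=1$, and write
\begin{align}
\kappa=\E[Y^2]<\infty,\qquad v=\kappa-1,\qquad \rho=\frac{v}{\kappa},\qquad m=\frac{\E[Y^2]}{2\E[Y]}=\frac{\kappa}{2}.
\end{align}
The equilibrium random variable $A$ has density $\PP(Y>a)$, $a\geq0$, and mean $m$. We write $a\wedge b=\min\{a,b\}$ and $a_+=\max\{a,0\}$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

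Let $S_k=Y_1+\dots+Y_k$, and let $U(x)=\sum_{k\geq0}\PP(S_k\leq x)$ be the renewal function, which we also view as a measure. It vanishes for $x<0$. Lorden's inequality \cite{Lorden} states that the mean time from any $x\geq 0$ to the next renewal is at most $\E[Y^2]/\E[Y]$. Together with Wald's identity and the renewal equation \cite{Gallager}, it gives
\begin{align}\label{eq:U}
x\leq U(x)\leq x+\kappa,\qquad U(x)-\E[U(x-Y)]=1,\qquad x\geq0.
\end{align}

Let $\phi_e(z)$ be the last renewal epoch of link $e$ in $[0,z]$, where $0$ counts as an epoch. Fix $t$. For a node $x$, let $z(x)$ be the maximum of $\phi_{f_1}\circ\dots\circ\phi_{f_k}(t)$ over the paths $(f_1,\dots,f_k)$ from $x$ to the user, with $z(\text{user})=t$. This is the latest time at which the content of $x$ can still reach the user by time $t$. With $D(t)=t-z(\text{source})$, we have $X(t)=N_0(t)-N_0(t-D(t))$. Since $D(t)$ is independent of $N_0$, the bounds in (\ref{eq:U}), rescaled for the source, give
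\begin{align}\label{eq:XD}
\Big|\E[X(t)]-\frac{\E[D(t)]}{\mu_0}\Big|\leq\kappa_0 .
\end{align}
The left side is zero for a Poisson source.

As in \cite{MM}, we compute the times $z(x)$ by running Dijkstra's algorithm backward from the user. This is valid because each $\phi_e$ is nondecreasing and $\phi_e(z)\leq z$. Nodes are settled in decreasing order of $z(x)$. When $x$ is settled, we observe $\phi_e(z(x))$ for the links $e$ entering $x$, one at a time. Let $e_k$ be the $k$th link observed, let $z_k$ be the argument at which it is observed, and let $\mathcal F_k$ be generated by the first $k$ observations. Then $e_k$ and $z_k$ are $\mathcal F_{k-1}$-measurable. Each link is observed once, so given $\mathcal F_{k-1}$, the $k$th observation is distributed as $\phi(z_k)$ for an independent renewal process.

For link weights $w=(w_e)$, let $d(w)$ be the length of the shortest path from the source to the user. Given a nondecreasing function $G$, assign to the link $e$ from $y$ to $x$ the weight
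\begin{align}\label{eq:w}
w_e=G(z(x))-G(\phi_e(z(x))).
\end{align}
Then $w_e\geq G(z(x))-G(z(y))$, with equality on the tree built by the algorithm. Hence the $w$-distance from any node $y$ to the user is $G(t)-G(z(y))$. The next lemma is an adaptive form of the concave comparison used in first passage percolation \cite{BK}.

\begin{lemma}\label{lem:swap}
Let $w_{e_k}\geq0$ be integrable and $\mathcal F_k$-measurable. Let $\mathbf A'=(A'_e)$ consist of i.i.d.~copies of an integrable $A'\geq0$, independent of the network. Then
\begin{align}
\E[d(w)]-\E[d(\mathbf A')]\leq\sum_k\E\Big[\sup_{0\leq\theta\leq\infty}\big(\E[w_{e_k}\wedge\theta\,|\,\mathcal F_{k-1}]-\E[A'\wedge\theta]\big)\Big].
\end{align}
The same holds with both differences replaced by their absolute values.
\end{lemma}

\begin{Proof}
Replace $A'_{e_k}$ by $w_{e_k}$ for $k=1,2,\dots$ in turn. At step $k$, condition on $\mathcal F_{k-1}$ and on $A'_e$ for $e\neq e_k$. As a function of the weight $a$ of $e_k$, the shortest path length is then a constant plus $a\wedge\theta$, for some $\theta\in[0,\infty]$. Take expectations and sum over $k$.
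\end{Proof}

Let $\mathbf A=(A_e)$ consist of i.i.d.~copies of $A$, and define
\begin{align}
\bar D=\E[d(\mathbf A)],\qquad \bar X=\bar D/\mu_0 .
\end{align}
We call the almost surely unique shortest path under $\mathbf A$ the \emph{steady-state route}, and let $n\geq1$ be its expected number of links. In a tree, $n$ is the depth of the user and $\bar X=nm/\mu_0$, as in (\ref{eq:KU}).

For non-arithmetic distributions, $\bar X$ is the long-term expected version age. Indeed, $z-\phi(z)$ then converges to $A$ in distribution as $z\to\infty$, and its mean is bounded and converges to $m$ \cite{Gallager}. Hence $\sup_\theta|\E[(z-\phi(z))\wedge\theta]-\E[A\wedge\theta]|$ is bounded and tends to zero. Take $G(z)=z$ in (\ref{eq:w}). Since $t-z_k\leq\sum_{i<k}w_{e_i}$ has bounded mean, $z_k\to\infty$ in probability, and Lemma~\ref{lem:swap} gives $\E[D(t)]\to\bar D$. By \cite[Lemma~2]{KU}, this implies $\E[X(t)]\to\bar X$. Our upper bounds below hold with this $\bar X$ for arithmetic distributions as well.

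\section{Transient Age in Networks with Tree Structure}

\subsection{One-Hop Network}

We measure both the backward wait and the inter-update time on the scale $U$. For $z\geq0$, define
\begin{align}
W_z=U(z)-U(\phi(z)),\qquad \widetilde Y_z=U(z)-U(z-Y).
\end{align}
By (\ref{eq:U}), $\E[\widetilde Y_z]=1$ and $\widetilde Y_z\leq Y+\kappa$. Thus $\PP(\widetilde Y_z>a)$, $a\geq0$, is the density of a random variable $\widetilde A_z$.

\begin{lemma}\label{lem:clock}
$W_z$ is stochastically dominated by $\widetilde A_z$. If $F$ is atomless, then $W_z$ is distributed as $\widetilde A_z\wedge(U(z)-1)$.
\end{lemma}

\begin{Proof}
We have $\PP(\phi(z)\in ds)=\PP(Y>z-s)\,U(ds)$ on $[0,z]$. For $a\geq0$, the set $I_a=\{s\in[0,z]:U(z)-U(s)\leq a\}$ is an interval $[s_a,z]$. The intervals $I_a$ and $(z-Y,z]$ are nested, so
\begin{align}
\PP(W_z\leq a)=\E\big[U\big(I_a\cap(z-Y,z]\big)\big]=\E\big[U(I_a)\wedge\widetilde Y_z\big].
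\end{align}
If $s_a=0$, then $U(I_a)\geq\widetilde Y_z$. If $s_a>0$, then $U(I_a)=U(z)-U(s_a-)\geq a$. In both cases, $\PP(W_z\leq a)\geq\E[a\wedge\widetilde Y_z]=\PP(\widetilde A_z\leq a)$.

If $F$ is atomless, $U$ is continuous on $[0,\infty)$ with $U(0)=1$. Then $U(I_a)=a$ for $a<U(z)-1$, and $W_z\leq U(z)-1$ always.
\end{Proof}

The next lemma is our main estimate. It holds whether or not $F$ is arithmetic.

\begin{lemma}\label{lem:unif}
For every $z>0$, we have $\|\widetilde Y_z-Y\wedge z\|_2\leq 6\kappa/\sqrt z$.
\end{lemma}

\begin{Proof}
Let $g(x)=U(x)-x_+$, so that $0\leq g\leq\kappa$ and $\widetilde Y_z-Y\wedge z=g(z)-g(z-Y)$. Let $r(x)=g(x)-\E[g(x-Y)]$. By (\ref{eq:U}), $r(x)=\E[(Y-x)_+]$ for $x\geq0$, and $r(x)=0$ for $x<0$. Thus $0\leq r\leq1$, and $r(x)\leq\kappa/(4x)$ for $x>0$. Iterating the definition of $r$ gives
\begin{align}\label{eq:rsum}
\sum_{i\geq0}\E[r(x-S_i)]\leq\kappa\quad\text{for all }x,
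\end{align}
and, with $k=\lfloor z/4\rfloor+1$,
\begin{align}\label{eq:dec}
g(z-Y_1)=\E[g(z-S_k)\,|\,Y_1]+\sum_{j=1}^{k-1}\E[r(z-S_j)\,|\,Y_1].
\end{align}

For bounded $f$, the centered variables $\E[f(S_j)|Y_i]-\E[f(S_j)]$, $i\leq j$, are projections on mutually orthogonal subspaces and have equal norms. This gives the classical bound $\Var[\E[f(S_j)|Y_1]]\leq\Var[f(S_j)]/j$ \cite{Hoeffding,DKS}. With $a_j=\E[r(z-S_j)^2]$, (\ref{eq:dec}) therefore implies
\begin{align}\label{eq:sd}
\sqrt{\Var[g(z-Y)]}\leq\frac{\kappa}{2\sqrt k}+\sum_{j=1}^{k-1}\sqrt{\frac{a_j}{j}}.
\end{align}

Let $J\leq z/4$. When $S_j\leq z/2$, we have $r(z-S_j)\leq\kappa/(2z)$. For the other indices, we use $r^2\leq r$ and apply (\ref{eq:rsum}) from the first time the walk exceeds $z/2$. With Chebyshev's inequality, this gives
\begin{align}
\sum_{j=1}^{J}a_j\leq\frac{J\kappa^2}{4z^2}+\kappa\,\PP(S_J>z/2)\leq\frac{J\kappa^2}{4z^2}+\frac{16J\kappa v}{z^2}\leq\alpha J,\qquad\alpha=\frac{17\kappa^2}{z^2}.
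\end{align}
Summation by parts gives $\sum_{j<k}a_j/\sqrt j\leq\alpha\sum_{j<k}1/\sqrt j$. By the Cauchy--Schwarz inequality, the sum in (\ref{eq:sd}) is then at most $\sqrt\alpha\sum_{j<k}1/\sqrt j\leq\sqrt{\alpha z}$. Hence $g(z)-g(z-Y)$ has standard deviation at most $(1+\sqrt{17})\kappa/\sqrt z$. Its mean is $r(z)$, and $r(z)^2\leq\kappa^2/(4z)$. The lemma follows since $(1+\sqrt{17})^2+1/4<36$.
\end{Proof}

Since $\Var[Y\wedge z]\leq v$, the two lemmas give
\begin{align}\label{eq:drift}
\E[W_z]\leq\frac{1+\Var[\widetilde Y_z]}{2}\leq\frac{1+(\sqrt v+6\kappa/\sqrt z)^2}{2}=m(1+\psi(z)),\qquad\psi(z)=12\sqrt{\frac vz}+\frac{36\kappa}{z}.
\end{align}

\subsection{Multi-Hop Network}

In a tree, only the $n$ links between the source and the user matter. Let $Z_0=t$, and let $Z_k$ be the time $z(x)$ of the node $k$ hops upstream of the user. Put $h_k=U(Z_k)$. Then $(Z_k)$ is a Markov chain, and given $Z_k=z$, the decrement $h_k-h_{k+1}$ is distributed as $W_z$. By (\ref{eq:U}),
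\begin{align}\label{eq:once}
|D(t)-(h_0-h_n)|\leq\kappa .
\end{align}
The error in changing the time scale is thus paid once for the whole path.

\begin{theorem}\label{thm:tree}
For a user at depth $n$ in a tree, every $F$ with finite second moment, and every $t\geq0$,
\begin{align}
\E[X(t)]\leq\frac{m}{\mu_0}\Big(n+C\sqrt{\rho n}+C\log(n+1)\Big)+\kappa_0 .
\end{align}
\end{theorem}

\begin{Proof}
Define $V(h)=\int_0^{(h-\kappa)_+}(1+\psi(s))^{-1}ds$. Since $\psi$ is decreasing, $V$ is convex and nondecreasing, with $V(0)=0$. Since $U(z)\leq z+\kappa$, (\ref{eq:drift}) gives $V'(U(z))\E[W_z]\leq m$ for all $z\geq0$. By convexity,
\begin{align}
\E[V(h_k)-V(h_{k+1})]\leq\E[V'(h_k)(h_k-h_{k+1})]\leq m .
\end{align}
Convexity also gives $V(h_0)-V(h_n)\geq V(h_0-h_n)$. Summing over $k$ and using Jensen's inequality, we get $V(\E[h_0-h_n])\leq nm$.

Put $y=(\E[h_0-h_n]-\kappa)_+/\kappa$. We have $(1+\psi)^{-1}\geq1-(1\wedge\psi)$ and $1\wedge\psi(\kappa x)\leq12\sqrt{\rho/x}+37/(1+x)$. Therefore,
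\begin{align}\label{eq:y}
y\leq\frac n2+24\sqrt{\rho y}+37\log(1+y).
\end{align}
Since $\rho\leq1$, this implies $y\leq Cn$. Substituting this on the right side gives $y\leq n/2+C\sqrt{\rho n}+C\log(n+1)$. By (\ref{eq:once}), $\E[D(t)]\leq\kappa(y+2)=2m(y+2)$, and (\ref{eq:XD}) completes the proof.
\end{Proof}

A matching estimate from below cannot hold for every $F$, since simultaneous updates let a packet cross many links at once. For instance, $Y=1$ gives $D(t)<1$ for all $n$. Without such ties, the age follows the Poisson pattern of \cite{MM} to first order: it grows linearly until it reaches the value in (\ref{eq:KU}), and then stays there.

\begin{theorem}\label{thm:two}
Let $F$ be atomless with $\E[Y^3]\leq\beta$. There is a constant $C_\beta$, depending only on $\beta$, such that for a user at depth $n$ in a tree and every $t\geq0$,
\begin{align}
\Big|\E[X(t)]-\frac{t\wedge nm}{\mu_0}\Big|\leq\frac{C_\beta\sqrt n}{\mu_0}+\kappa_0 .
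\end{align}
\end{theorem}

\begin{Proof}
Note that $1\leq\kappa\leq\sqrt\beta$. The upper bound follows from $D(t)\leq t$, (\ref{eq:XD}) and Theorem~\ref{thm:tree}. For the lower bound, observe that $(\widetilde Y_z-U(z)+1)_+$ is the indicator of $\{Y>z\}$. Lemmas~\ref{lem:clock} and~\ref{lem:unif} then give
\begin{align}
2\E[W_z]=\E[\widetilde Y_z^2]-\PP(Y>z)\geq\kappa-\frac{\beta+1}{z}-\frac{12\kappa^{3/2}}{\sqrt z}.
\end{align}
As $W_z\geq0$, there is a $b$ depending only on $\beta$ such that $\E[W_z]\geq m(1-b/\sqrt{U(z)})$ for all $z\geq0$. Also, $\E[W_z^2]\leq\E[(Y+\kappa)^3]/3\leq C_\beta$.

Let $\tau$ be the first $k$ with $h_k\leq4b^2$, and let $V(h)=h+4b\sqrt h$. This function is concave, and $(1+2x)(1-x)\geq1$ for $0\leq x\leq1/2$. Hence, for $k<\tau$, the decrement $V(h_k)-V(h_{k+1})$ has conditional mean at least $m$. Its conditional second moment is at most $C_\beta$, since all $h_k\geq1$. Thus $V(h_0)-V(h_{n\wedge\tau})\geq m(n\wedge\tau)-|\mathcal M|$, where the martingale term satisfies $\E[\mathcal M^2]\leq C_\beta n$.

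Let $\Delta=h_0-h_n$. If $\tau<n$, then $\Delta\geq t-4b^2$. Otherwise, $\Delta+4b\sqrt\Delta\geq nm-|\mathcal M|$, which implies $\Delta\geq nm-4b\sqrt{nm}-|\mathcal M|$. Take expectations and use (\ref{eq:once}) and (\ref{eq:XD}).
\end{Proof}

\section{Transient Age in Networks with Arbitrary Structure}

When there are several routes, the user's version arrives over links whose waits happen to be short. A bound on the mean wait is then not enough, and we need to compare truncated means.

\begin{lemma}\label{lem:icv}
Let $0<\eta\leq\kappa$ and $z\geq576\kappa^3/\eta^2$. Then $\E[W_z\wedge\theta]\leq\E[(A+\eta)\wedge\theta]$ for all $\theta\in[0,\infty]$.
\end{lemma}

\begin{Proof}
The case $\theta\leq\eta$ is trivial and $\theta=\infty$ follows by a limit, so let $\eta<\theta<\infty$. The function $P(a)=\PP(A\leq a)=\E[Y\wedge a]$ is concave with $P(0)=0$. Therefore,
\begin{align}\label{eq:gain}
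\E[(A+\eta)\wedge\theta]-\E[A\wedge\theta]=\int_{\theta-\eta}^{\theta}P(a)\,da\geq\frac{\eta P(\theta)}{2}.
\end{align}
Markov's inequality gives $P(\kappa)\geq1/2$, and so $P(\theta)\geq P(\eta)\geq\eta/(2\kappa)$. The ratio $\E[(Y\wedge\theta)^2]/P(\theta)^2$ tends to $\kappa$ as $\theta\to\infty$, and its derivative is $2\PP(Y>\theta)(\theta P(\theta)-\E[(Y\wedge\theta)^2])/P(\theta)^3\geq0$. Hence $\|Y\wedge\theta\|_2\leq\sqrt\kappa\,P(\theta)$.

Let $\chi(y)=\int_0^y(a\wedge\theta)\,da$, so that $\E[A\wedge\theta]=\E[\chi(Y)]$ and $\E[\widetilde A_z\wedge\theta]=\E[\chi(\widetilde Y_z)]$. Let $R=|\widetilde Y_z-Y\wedge z|$. Then $\widetilde Y_z\leq Y+R$, and so $\chi(\widetilde Y_z)\leq\chi(Y)+(Y\wedge\theta)R+R^2/2$. Lemma~\ref{lem:unif} gives $\|R\|_2\leq\eta/(4\sqrt\kappa)$. By Lemma~\ref{lem:clock},
\begin{align}
\E[W_z\wedge\theta]-\E[A\wedge\theta]\leq\frac{\eta P(\theta)}{4}+\frac{\eta^2}{32\kappa}\leq\frac{5\eta P(\theta)}{16}.
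\end{align}
Comparing with (\ref{eq:gain}) proves the lemma.
\end{Proof}

\begin{theorem}\label{thm:gen}
For any finite directed network whose steady-state route has mean hop count $n$, every $F$ with finite second moment, and every $t\geq0$,
\begin{align}
\E[X(t)]\leq\bar X+C\,\frac{m}{\mu_0}\,n^{2/3}+\kappa_0 .
\end{align}
\end{theorem}

\begin{Proof}
Let $\eta=\kappa n^{-1/3}$ and $\tau=576\kappa n^{2/3}$. Let $w$ be given by (\ref{eq:w}) with $G=U$, so that $D(t)\leq d(w)+\kappa$ and $d(w)\leq U(t)$. Define $w'_{e_k}=w_{e_k}$ if $z_k\geq\tau$, and $w'_{e_k}=0$ otherwise. Lemmas~\ref{lem:swap} and~\ref{lem:icv} give
\begin{align}
\E[d(w')]\leq\E[d(\mathbf A+\eta)]\leq\bar D+n\eta,
\end{align}
where the last step evaluates the weights $A_e+\eta$ on the steady-state route.

We claim that $d(w)\leq d(w')+U(\tau)$. Take a shortest path for $w'$. If all its nodes have $z(x)\geq\tau$, its weights are unchanged and the claim holds. Otherwise, let $x$ be its node closest to the user with $z(x)<\tau$. The weights after $x$ are unchanged, so $d(w')\geq U(t)-U(z(x))\geq d(w)-U(\tau)$.

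Hence $\E[D(t)]\leq\bar D+n\eta+\tau+2\kappa\leq\bar D+579\kappa n^{2/3}$, and (\ref{eq:XD}) completes the proof.
\end{Proof}

\section{Tightness Results}

We now construct networks that attain these orders. The source is Poisson throughout, so $\E[X(t)]=\E[D(t)]/\mu_0$. The results are worst-case statements, in which $F$ and $t$ depend on $n$.

\subsection{Line Network}

\begin{theorem}\label{thm:treelow}
For every $n\geq1$ and $\rho_0\in(0,1]$, there are a distribution $F$ with a density and $\rho\leq\rho_0$, and a time $t$, such that in the $n$-hop line network
\begin{align}
\E[X(t)]\geq\frac{m}{\mu_0}\Big(n+c\sqrt{\rho_0n}+c\log(n+1)\Big).
\end{align}
\end{theorem}

\begin{Proof}
The statement does not depend on the time unit, so we drop the normalization $\E[Y]=1$. Each link makes one attempt per round, with a small jitter, and each failed attempt postpones its schedule slightly. Let $p\in[0,1/2]$ and $q=1-p$. Put $s=\sqrt p$ if $p>0$, and $s=1$ if $p=0$. Let $B_l$ be Bernoulli$(p)$ and $\zeta_l$ standard Gaussian, all independent. Attempt $j\geq1$ takes place at time $j+\epsilon\Lambda_j$, where
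\begin{align}
\Lambda_j=\sum_{l=1}^{j-1}B_l+s\sum_{l=1}^{j}\zeta_l,
\end{align}
and it succeeds if $B_j=0$. To keep the intervals positive, condition each $\zeta_l$ on $|\zeta_l|\leq\epsilon^{-1/2}$. The successes form an ordinary renewal process with a density. As $\epsilon\to0$, we have $\rho\to p/(1+p)$ and $m\to m_0=1/q-1/2\in[1/2,3/2]$.

Fix $n$ and $t=j_0+7/8$, where $j_0$ is an integer. As $\epsilon\to0$, the effect of the conditioning vanishes, and the attempts before $t$ become ordered first by $j$ and then by $\Lambda_j$. Since $D(t)\leq t$, it suffices to prove the bound in this limit.

\emph{The limiting chain.} Let $G_j$ be the distribution function of $\Lambda_j$. Then $Q_j=G_j(\Lambda_j)$ is uniform on $[0,1]$ and independent of $B_j,B_{j+1},\dots$. Treat time $0$ as a successful attempt with an independent uniform mark $Q_0$. The time $Z_k$ is described by its round and mark $(j_k,u_k)$, starting from $(j_0,1)$, and $D(t)=t-j_n$.

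From a state $(j,u)$ with $j\geq1$, let $I$ be the last successful attempt before round $j$ on the next link. The chain moves to $(j,Q_j)$ on the event $E=\{B_j=0,\,Q_j\leq u\}$, and to $(I,Q_I)$ otherwise. From $(0,u)$, it moves to $(0,Q_0)$. Since $\{I=i\}$ is independent of $Q_i$, the mark $Q_I$ is uniform. The new mark therefore has conditional density at most $2$. Hence, for $k\geq1$, we have $\E[u_k]\geq1/4$ and $\PP(u_k\in[1/8,7/8])\geq1/2$. Writing $h_k=j_k+u_k$ in this proof, we get
\begin{align}\label{eq:eighth}
\E[D(t)]\geq\E[h_0-h_n]+1/8 .
\end{align}

The decrement of $h$ from $(j,u)$ is $u+(j-I)-Q_I-\mathbf 1_E\,(j-I+Q_j-Q_I)$. Here
\begin{align}\label{eq:jI}
j-I=1+B_{j-1}+B_{j-1}B_{j-2}+\dots+B_{j-1}\cdots B_1
\end{align}
has mean $(1-p^j)/q$, and $B_j$ is independent of $(I,Q_I,Q_j)$. The mean decrement is therefore
\begin{align}\label{eq:md}
m_0-p^j/q+up^j+q(\Gamma_1+\Gamma_2),
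\end{align}
where
\begin{align}
\Gamma_1&=\Cov[\mathbf 1_{\{Q_j>u\}},\,j-I],\\
\Gamma_2&=\E[(Q_I-Q_j)\mathbf 1_{\{Q_j\leq u\}}]=\E\big[(Q_I-u)(\mathbf 1_{\{Q_j\leq u\}}-\mathbf 1_{\{Q_I\leq u\}})\big].\label{eq:G2}
\end{align}
The last equality holds because $Q_I$ and $Q_j$ have the same distribution. Formula (\ref{eq:md}) also covers $j=0$, with $p^0=1$ and $\Gamma_1=\Gamma_2=0$. The last integrand in (\ref{eq:G2}) is nonnegative. Each term of (\ref{eq:jI}) contributes a nonnegative amount to $\Gamma_1$, since increasing functions of independent variables are nonnegatively correlated \cite{Harris}. We now make three choices of $p$ and $j_0$.

\emph{A constant overshoot.} Take $p=0$ and $j_0=n$. Then $j_k\geq1$ for $k<n$, and (\ref{eq:eighth}) gives $\E[D(t)]\geq nm_0+1/8$.

\emph{A logarithmic overshoot.} Take $p=0$, so that $I=j-1$ and $\Gamma_1=0$. For $j\geq2$, the standard Gaussians $\omega=\Lambda_j/\sqrt j$ and $\omega'=\Lambda_{j-1}/\sqrt{j-1}$ satisfy $\omega=\sqrt{1-1/j}\,\omega'+\zeta_j/\sqrt j$. Thus $\Gamma_2\leq\E|\omega-\omega'|\leq2/\sqrt j$. If $u\in[1/8,7/8]$, its standard Gaussian quantile $x$ satisfies $|x|\leq2$. The event $\{1\leq\sqrt j(\omega'-x)\leq2,\ \zeta_j\leq-4\}$ then has probability at least $c/\sqrt j$. On this event, $Q_j\leq u$ and $Q_I-u\geq c/\sqrt j$. Hence $\Gamma_2\geq c/j$ for such $u$.

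Let $n$ be large and $j_0=\lceil n/2+n^{3/4}\rceil$. The decrements of $h$ are bounded. By Azuma's inequality, with probability at least $1-1/n$, their martingale part stays within $n^{2/3}$ for all $n$ steps. On this event, $|h_0-h_k-k/2|\leq3n^{2/3}$ as long as $j_i\geq n^{2/3}$ for all $i<k$. By induction, $n^{2/3}\leq j_k\leq(n-k)/2+2n^{3/4}$ for all $k\leq n$. Summing (\ref{eq:md}) gives
\begin{align}
\E[D(t)]\geq nm_0-1+\sum_{k=1}^{n-1}\frac{c}{(n-k)/2+2n^{3/4}}\geq nm_0+c\log n-1 .
\end{align}

\emph{A square-root overshoot.} Take $p=\rho_0/2$ and $j_0=10n$, and suppose $pn\geq1$. Each drop $j_k-j_{k+1}$ is conditionally dominated by a geometric variable with mean and variance at most $2$. Hence $\PP(j_n<2n)\leq1/(18n)$, and $\sum_{k<n}\E[p^{j_k}]/q\leq1$.

Let $2n\leq j\leq10n$ and $u\in[1/8,7/8]$. By Chebyshev's inequality, $x=G_j^{-1}(u)$ is within $4\sqrt{pj}$ of $\E[\Lambda_j]$. Keeping only the term $B_{j-1}$ in (\ref{eq:jI}),
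\begin{align}
\Gamma_1\geq pq\,\PP(x-1<\Lambda_j-B_{j-1}\leq x)\geq\frac{cp}{\sqrt{pj}}\geq c\sqrt{\frac pn}.
\end{align}
For the middle step, $\Lambda_j-B_{j-1}$ is a binomial variable plus an independent centered Gaussian of variance $pj\geq1$. With probability at least $3/4$, the binomial is within $2\sqrt{pj}$ of its mean. The Gaussian then has to fall in a unit interval within $8\sqrt{pj}$ of the origin. Summing (\ref{eq:md}) gives $\E[D(t)]\geq nm_0+c\sqrt{\rho_0n}-1$.

The best of the available choices has overshoot at least $c(\sqrt{\rho_0n}+\log(n+1))$. Taking $\epsilon$ small enough completes the proof.
\end{Proof}

The two terms have different causes. The logarithm appears because the order of the links within a round changes slowly from one round to the next. The square root appears because a link that is late in a round is also more likely to have failed in the previous round. The third moments in this construction are uniformly bounded, so the order $\sqrt n$ in Theorem~\ref{thm:two} is also the best possible.

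\subsection{Network with Parallel Relays}

\begin{theorem}\label{thm:genlow}
For every large enough even $n$, there are a network in which all paths from the source to the user have $n$ links, a distribution $F$ with mean $1$ and a density on $(0,2]$, and a time $t$, such that
\begin{align}
\E[X(t)]\geq\bar X+c\,\frac{m}{\mu_0}\,n^{2/3}\qquad\text{and}\qquad\E[X(t)]\geq(1+c)\bar X .
\end{align}
\end{theorem}

\begin{Proof}
The network consists of $N=n/2$ stages in series. In each stage, one hub feeds $M$ relays, all of which feed the next hub. Let $\sigma=M^{-1/2}$ and $\delta=K\sigma$, where the constant $K$ is fixed at the end, and let
\begin{align}
Y=\delta\xi+(2-3\delta)B,
\end{align}
where $\xi$ is uniform on $[1,2]$ and $B$ is an independent Bernoulli$(1/2)$ variable. Thus updates come in short bursts, about two time units apart. We have $\E[Y]=1$ and $\delta\leq Y\leq2$, so $\kappa\leq2$. All $o(1)$ terms refer to $M\to\infty$ with $K$ fixed.

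\emph{Quiet times.} Call $z$ \emph{quiet} if $U(z)-U(z-2\delta)\leq\delta/4$. We claim that there are absolute constants $\gamma,c_0\in(0,1)$ with the following property. For small $\delta$ and $J=\lfloor\gamma^2/\delta^2\rfloor$, every interval $[2j,2j+1]$ with $J\leq j\leq2J$ contains an interval of quiet times of $U$-measure at least $c_0$.

Group the renewal epochs by the number $i$ of long intervals completed so far. The mean measure of group $i$ is twice the distribution of $2i+\delta(R_0+R_1+\dots+R_i)$, with independent summands. Here $R_0$ is distributed as $\xi_1+\dots+\xi_{L-1}$, and the other $R_l$ as $\xi_1+\dots+\xi_L-3$, where $L\geq1$ is geometric with mean $2$. The variable $R_1$ is centered, has a bounded density and finite variance, and does not depend on $\delta$. For $i\geq1$, let $f_i$ be the density of group $i$.

The local limit theorem \cite[Ch.~VII]{Petrov} states that standardized sums of i.i.d.~variables with a bounded density and finite variance have densities converging uniformly to the standard Gaussian density. Adding $R_0$ does not affect this. Hence, uniformly in $x$ and $J\leq j\leq2J$,
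\begin{align}\label{eq:llt}
f_j(2j+x)=\frac{2}{s_j\sqrt{2\pi}}\,e^{-x^2/(2s_j^2)}+o(1),\qquad s_j=\delta\sqrt{j\Var[R_1]}\in[c\gamma,C\gamma].
\end{align}

We next bound the other groups on $[2j,2j+1]$. Groups $i>3J$ have no mass there, and groups $0$ and $1$ have mass $O(\delta^2)$ by Chebyshev's inequality. For $2\leq i\leq3J$, split $R_0+\dots+R_i$ into two independent halves, each with density at most $C/\sqrt i$ and second moment at most $Ci$. If the sum equals $y$, one half has absolute value at least $|y|/2$. The density of the sum at $y$ is therefore at most $C\sqrt i/y^2$, which gives $f_i(2i+x)\leq C\gamma/x^2$. So these groups, excluding $i=j$, have total density at most $C\gamma$ on $[2j,2j+1]$.

Choose $\gamma$ so small that this total is at most $1/40$, and that the Gaussian term in (\ref{eq:llt}) exceeds $1$ at $x=0$ and is below $1/40$ at $x=1/2$. The $x>0$ for which this term lies in $[1/40,1/20]$ form an interval, whose length and distance from $0$ are bounded below uniformly in $j$ and $\delta$. Its translate by $2j$ has $U$-measure at least some $c_0>0$. At each point $z$ of this translate, $U(z)-U(z-2\delta)\leq2\delta(1/20+1/40+o(1))\leq\delta/4$. This proves the claim.

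\emph{One stage.} Suppose that a hub has time $z\geq J$. On the scale $U$, the decrement $T$ to the previous hub is the minimum of $M$ independent copies of a two-hop wait $W+W'$. By Lemma~\ref{lem:clock}, $W$, and $W'$ given $W$, are at most $4$ and have densities bounded by $1$. By Lemma~\ref{lem:unif} and $\PP(Y\geq3/2)=1/2$, these densities are at least $1/4$ on $[0,1]$ for large $M$. Thus
\begin{align}\label{eq:H}
w^2/32\leq\PP(W+W'\leq w)\leq w^2/2,\qquad0\leq w\leq1 .
\end{align}
The lower bound and $T\leq 8$ give, for an absolute constant $C_1$,
\begin{align}\label{eq:T}
\E[T]\leq C_1\sigma,\qquad\E[T^2]\leq C_1\sigma^2,\qquad\PP(T>c_0/2)\leq e^{-cM}.
\end{align}
The upper bound gives $\E[T]\geq a_0$, where $a_0=\int_0^1(1-w^2/2)^Mdw\in[\sigma/2,2\sigma]$.

If $z$ is quiet, then $\PP(\widetilde Y_z\leq\delta/4)\geq1/2$, so the density of $W$ is at most $1/2$ beyond $\delta/4$. For $w\in[\delta/2,3\delta/4]$, the upper bound in (\ref{eq:H}) then improves by $(w-\delta/4)^2/4\geq\delta^2/64$. Hence $\E[T]\geq a_0+b$ at quiet times, where
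\begin{align}\label{eq:b}
b=\frac\delta4\cdot\frac{M\delta^2}{64}\Big(1-\frac{9\delta^2}{32}\Big)^{M-1}=\sigma\Big(\frac{K^3}{256}e^{-9K^2/32}+o(1)\Big).
\end{align}

In steady state, $A\leq2$ has density $1$ on $[0,\delta]$ and at least $1/2$ on $[0,1]$. The distribution function of a sum of two independent copies of $A$ is thus $w^2/2$ on $[0,\delta]$, and at least $\delta^2/2+(w^2-\delta^2)/8$ on $[\delta,1]$. Therefore,
\begin{align}\label{eq:Dbar}
\frac{\bar D}{N}\leq a_0+e^{-K^2/2}\int_\delta^\infty e^{-M\delta(w-\delta)/4}dw+3\Big(\frac78\Big)^M=a_0+\sigma\Big(\frac4Ke^{-K^2/2}+o(1)\Big).
\end{align}

\emph{All stages.} Take $M=\lceil C_2N^{2/3}\rceil$, where $C_2$ depends on $K$ and is large enough that $C_1N\sigma\leq J/2$. Then $N\sigma$ and $J$ are both of order $n^{2/3}$. Let $t=4J$. Let $Z_k$ now be the time of the $k$th hub upstream of the user, with $Z_0=t$, and let $h_k=U(Z_k)$. Let $\nu$ be the minimum of $N$ and the first $k$ with $h_0-h_k>J$. Put $\Delta=h_0-h_\nu$. Then $\Delta\leq J+8$ and $Z_\nu\geq2J$.

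By (\ref{eq:T}) and Chebyshev's inequality for the stopped martingale, $\PP(\Delta>J)\leq4C_1N\sigma^2/J^2=o(1)$. Thus $\E[\nu]=N(1-o(1))$. If $N_q$ is the number of $k<\nu$ for which $Z_k$ is quiet, then
\begin{align}\label{eq:Delta}
\E[\Delta]\geq a_0\E[\nu]+b\,\E[N_q].
\end{align}
In particular, $\E[\Delta]\geq N\sigma/3$ for large $n$.

The interval $[Z_\nu,t]$ has length at least $\Delta-2$, so it contains at least $\Delta/2-2$ of the quiet intervals found above. Except with probability $Ne^{-cM}$, all decrements before $\nu$ are at most $c_0/2$. In that case, the decrements that start in any one of these intervals add up to at least $c_0/2$. Taking expectations and using (\ref{eq:T}),
\begin{align}
C_1\sigma\,\E[N_q]\geq\frac{c_0}{2}\Big(\frac{\E[\Delta]}{2}-2\Big)-o(1).
\end{align}
Hence $\E[N_q]\geq c_1N$ for large $n$, where $c_1=c_0/(13C_1)$ does not depend on $K$. Since $D(t)\geq\Delta-2$, equations (\ref{eq:b})--(\ref{eq:Delta}) give
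\begin{align}
\E[D(t)]-\bar D\geq N\sigma\Big(\frac{c_1K^3}{256}e^{-9K^2/32}-\frac4Ke^{-K^2/2}-o(1)\Big).
\end{align}
Fix $K$ so large that the first term in the parentheses exceeds the second. Both assertions follow, because $N\sigma$ is of order $n^{2/3}$, $m\leq1$, and $\bar D\leq CN\sigma$ by (\ref{eq:Dbar}).
\end{Proof}

\end{document}
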